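# Tight Convex Convergence Rates for Two-Tier Federated Learning: Stale Embeddings Rule Out Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tiered Decentralized Coordinate Descent (TDCD), the algorithm of Das, Castiglia, Wang, and Patterson for data that is split by features across silos and by samples across the clients of each silo. We determine its worst-case excess loss on smooth convex problems, up to absolute constants. The rate equals that of horizontal federated learning plus one new term, $(\delta L\sigma^2D^6)^{1/4}/\sqrt R$. Here $R$ counts communication rounds, $L$ is the smoothness, $\sigma^2$ the gradient variance, $D$ the initial distance to a minimizer, and $\delta$ the coupling between silos. The new term does not decrease with the number of clients, and no learning-rate schedule removes it. Thus TDCD has no linear speedup, however long it runs. With full-batch gradients and heterogeneous clients, either tier alone converges at rate $R^{-2/3}$ or faster, while the two together have worst-case rate $R^{-1/2}$. We also show that a separate learning rate at the hubs restores linear speedup, and that it must grow linearly with the number of clients to do so.

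## 1 Introduction

Training data is often divided in two ways at once. A bank and an insurer may record different features of the same customers, and each may keep its records in many branches. The division by features is called *vertical*, and the division by samples is called *horizontal*.

Das et al. [1] introduced TDCD for this setting. In each round, the silos exchange embeddings of one mini-batch. Every client then takes $Q$ gradient steps on its silo's parameters, reusing both the mini-batch and the embeddings of the other silos. Finally, each silo averages its clients' models. Das et al. prove that the mean squared gradient norm is $O(1/\sqrt R)$ after $R$ rounds. Their bound does not control the loss, and it does not improve with the number $K$ of clients per silo.

For horizontal federated learning on convex problems, both improvements are known. When client gradients deviate from the true gradient by $\sigma$ in root mean square, and are independent and unbiased, the standard analyses [6, 7, 8] give excess loss of order

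$$
\frac{LD^2}{R}+\frac{\sigma D}{\sqrt{KR}}+\frac{(L\sigma^2D^4)^{1/3}}{R^{2/3}}. \tag{1}
$$

Local steps contribute only the last term, which is eventually negligible. For long runs, $K$ clients therefore need $K$ times fewer rounds than one client. This property is called *linear speedup*.

We show that it does not extend to two tiers. Our contributions are as follows.

1. We construct a convex problem with two scalar parameters, satisfying all assumptions of [1], on which TDCD has excess loss $\Omega\big((\delta L\sigma^2D^6)^{1/4}/\sqrt R\big)$ for large $R$. This holds for every $K$, every $Q\ge2$, and all learning rates, including large and adaptive ones (Theorem 1).
2. We prove a matching upper bound. The worst-case rate under the best schedule is (1) plus this term, for every coupling strength $\delta$ (Theorems 2 and 3).
3. We show that, for any fixed learning rate allowed in [1], the loss can grow linearly with the number of rounds (Corollary 1). We also give one deterministic problem on which no schedule beats the exponent $1/2$ (Theorem 4).
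4. We determine how large a hub learning rate must be to restore linear speedup (Remark 2).

### 1.1 Related Work

Local steps on stale embeddings were introduced in FedBCD [3], which is TDCD with $K=1$. They were extended to two tiers in [1, 2] and to compressed embeddings in [4]. These works give upper bounds on gradient norms. We know of no earlier tight bound on the loss for these methods.

Local steps on horizontally partitioned data are much better understood. Stich [5] proved linear speedup, and [6, 7, 8] treated heterogeneous clients. Woodworth et al. [9], Glasgow et al. [10], and Patel et al. [11, 12] proved lower bounds for constant learning rates. In these bounds, the part that survives as $K\to\infty$ is of order $R^{-2/3}$. To our knowledge, they are the strongest earlier lower bounds that apply to TDCD, through its single-silo case. We raise this part to $R^{-1/2}$ and allow arbitrary schedules. Charles and Konečný [13] and Wang [14] quantify the biased fixed point of horizontal local updates. In our Corollary 1, the iterates instead escape to infinity.

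Several of our ingredients come from this literature. Giving clients opposing linear terms and different curvatures goes back to [8, 9]. Rare clients with high curvature appear in [12]. Inequality (9) below is the perturbed convexity inequality of [8], and our potential function has a standard form [15]. Related measures of coupling between blocks are used in [16, 17]. The new ingredients are a lower bound whose curvature comes from staleness and is absent from the objective along the path of the iterates, and the shortened comparison step of Lemma 2, which gives the matching dependence on $\delta$.

### 1.2 Paper Outline

Section 2 gives the model, and Section 3 recalls the algorithm. Section 4 states the results. Section 5 describes the hard instance, and Section 6 concludes. Proofs are in Appendix A.

## 2 System Model and Problem Formulation

### 2.1 System Architecture and Training Data

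There are $N$ silos, each with a hub and $K$ clients. The data consists of $M$ samples. Silo $j$ owns the features $\mathbf X_j^{(p)}$ of each sample $p$. It stores them, together with the label $y^{(p)}$, at one of its clients.

### 2.2 Model Formulation and Loss Function

The model is $\theta=(\theta_1,\dots,\theta_N)$, where block $\theta_j$ parameterizes the embedding $h_j$ of silo $j$. As in [1], the objective is

$$
\mathcal L(\theta)=\frac1M\sum_{p=1}^M f_p(\theta),\qquad f_p(\theta)=\ell\Big(\sum_{j=1}^N h_j(\theta_j;\mathbf X_j^{(p)});\,y^{(p)}\Big).
$$

We write $\nabla_j$ for the gradient with respect to block $j$. The vector $U_jw$ equals $w$ in block $j$ and zero elsewhere. Norms are Euclidean, and the constants in $O$, $\Omega$, and $\Theta$ are absolute.

## 3 The Algorithm

Round $r=0,\dots,R-1$ starts from the model $\theta^r$ and has three steps.

1. The hubs draw a mini-batch, independently of earlier rounds, and exchange its embeddings. Let $F_{k,j}$ be the average of $f_p$ over the samples in the mini-batch held by client $k$ of silo $j$. Each client must hold at least one.
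2. Each client starts from $w_{k,j}^0=0$ and computes
$$
w_{k,j}^{q+1}=w_{k,j}^q-\eta_r\nabla_jF_{k,j}(\theta^r+U_jw_{k,j}^q),\qquad q=0,\dots,Q-1. \tag{2}
$$
3. Each hub sets
$$
\theta_j^{r+1}=\theta_j^r+\frac\beta K\sum_{k=1}^Kw_{k,j}^Q.
$$

The other blocks stay at $\theta^r$ in (2) because their embeddings are not refreshed. TDCD is the case $\beta=1$. We allow any hub learning rate $\beta\ge1$, as in [8], and write

$$
\tau_r=\eta_rQ,\qquad \gamma_r=\beta\tau_r.
$$

A schedule is *admissible* if it is deterministic and $0\le\gamma_r\le1/(8L)$ for all $r$. For $\beta=1$, this is the range of learning rates in [1]. An *output* is a convex combination $\hat\theta=\sum_{r=0}^R\pi_r\theta^r$ with deterministic weights. This includes the last iterate and the usual averages.

## 4 Convergence Analysis

**Assumption 1.** Each $f_p$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The objective has a minimizer $\theta^*$ with $\|\theta^0-\theta^*\|\le D$. We write $\mathcal L^*=\mathcal L(\theta^*)$.

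**Assumption 3.** For all $\theta$,

$$
\sum_{j=1}^N\frac1K\sum_{k=1}^K\mathbb E\|\nabla_jF_{k,j}(\theta)-\nabla_j\mathcal L(\theta)\|^2\le\sigma^2 .
$$

In addition, one of the following holds.

- *Sampled setting.* Each $\nabla_jF_{k,j}$ is unbiased for $\nabla_j\mathcal L$, and the functions $F_{1,j},\dots,F_{K,j}$ are independent for each $j$. We put $s=\sigma/\sqrt K$.
- *Full-batch setting.* Clients hold equally many samples and use all of them in every round. We put $s=0$.

The sampled setting is that of [1], with $\sigma^2$ in place of their $\sum_j\sigma_j^2$, together with the independence needed for a speedup in $K$. In the full-batch setting, $\sigma$ measures how much the clients' data differ.

We say that the objective has *coupling at most $\delta$* if, for all $\theta$ and $v$,

$$
\Big|\mathcal L(\theta+v)-\mathcal L(\theta)-\sum_{j=1}^N\big[\mathcal L(\theta+U_jv_j)-\mathcal L(\theta)\big]\Big|\le\frac\delta2\|v\|^2. \tag{3}
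$$

For a quadratic, the least such $\delta$ is the spectral norm of the Hessian with its diagonal blocks set to zero. For a single silo, $\delta=0$. Condition (3) always holds with $\delta=L$, because the linear terms cancel and leave the difference of two numbers in $[0,L\|v\|^2/2]$. It is therefore not an extra restriction, and we take $0\le\delta\le L$.

An *instance* is a dataset, loss, sampling rule, and initial model satisfying Assumptions 1–3 and (3). We begin with the lower bound.

**Theorem 1.** *Let $N\ge2$, $K,R\ge1$, $\beta\ge1$, $\sigma,D>0$, and $0<\delta\le L$. There is an instance in the sampled setting such that, for every $Q\ge2$, all learning rates $\eta_r\ge0$, and every output,*

$$
\mathbb E\mathcal L(\hat\theta)-\mathcal L^*\ge\frac1{72}\min\left\{LD^2,\ \sigma D\sqrt{\frac\delta L},\ \frac{(\delta L\sigma^2D^6)^{1/4}}{\sqrt{\beta R}}\right\}.
$$

*The learning rate and the number $Q\ge2$ of local steps may change between rounds as arbitrary functions of the earlier mini-batches. If $K$ is a multiple of $\lfloor2L/\delta\rfloor$, the same statement holds in the full-batch setting.*

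The matching upper bound uses a linearly increasing learning rate.

**Theorem 2.** *Let $0<\gamma\le1/(8L)$, set $\gamma_r=\gamma(r+1)/R$, and let $\hat\theta=\sum_{r<R}\gamma_r\theta^r/\sum_{r<R}\gamma_r$. For all $N,K,Q\ge1$ and every instance in either setting,*

$$
\mathbb E\mathcal L(\hat\theta)-\mathcal L^*\le\frac{6D^2}{\gamma R}+12\gamma s^2+\frac{12L\gamma^2\sigma^2}{\beta^2}+\frac{96\,\delta LR\gamma^3\sigma^2}{\beta^2}. \tag{4}
$$

Different silos may divide the samples among their clients in different ways in Theorem 2.

Let $\mathcal E$ be the infimum, over admissible schedules and outputs, of the supremum of $\mathbb E\mathcal L(\hat\theta)-\mathcal L^*$ over instances. Our main result determines $\mathcal E$.

**Theorem 3.** *Let $N\ge2$ and $Q\ge2$. In the sampled setting, for all $K,R,\beta\ge1$ and $0\le\delta\le L$,*

$$
\mathcal E=\Theta\left(\min\left\{LD^2,\ \frac{LD^2}R+\frac{\sigma D}{\sqrt{KR}}+\frac{(L\sigma^2D^4)^{1/3}}{(\beta R)^{2/3}}+\frac{(\delta L\sigma^2D^6)^{1/4}}{\sqrt{\beta R}}\right\}\right). \tag{5}
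$$

*In the full-batch setting with $\delta=L$ and $K$ even,*

$$
\mathcal E=\Theta\left(\min\left\{LD^2,\ \frac{LD^2}R+\sqrt{\frac{L\sigma D^3}{\beta R}}\right\}\right). \tag{6}
$$

The rate does not depend on $N\ge2$ or $Q\ge2$. Two silos and two local steps already incur the whole cost. The coupling enters through a fourth root, so even weak coupling matters.

The last term of (4) grows with $R$. The next result shows that such growth occurs.

**Corollary 1.** *Let $N,Q\ge2$, $K\ge1$, $\sigma,\delta>0$, and $\beta=1$. For every constant learning rate with $0<\tau=\eta Q\le1/(8L)$, there is an instance in the sampled setting on which*

$$
\liminf_{r\to\infty}\frac{\mathbb E\mathcal L(\theta^r)-\mathcal L^*}{r}=\Omega(\delta L\tau^3\sigma^2),\qquad \lim_{r\to\infty}\mathbb E\|\nabla\mathcal L(\theta^r)\|^2=\Theta(\delta L\tau^2\sigma^2).
$$

With $\delta=L$, the term $\eta^2Q^2L_{\max}^2\sum_j\sigma_j^2$ in Theorem 1 of [1] is thus attained for every $K$. That theorem also has no counterpart for the loss with a bounded error floor, even on convex problems.

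As is usual for lower bounds, the instance in Theorem 1 depends on $R$. The exponent $1/2$ does not rely on this.

**Theorem 4.** *There is one full-batch instance with $N=K=2$ and two scalar parameters on which TDCD, with any $Q\ge2$ and any learning rates $\eta_r\ge0$, satisfies*

$$
\mathcal L(\theta^r)-\mathcal L^*=\Omega\left(\frac1{\sqrt r\,\log^3r}\right)\quad\text{for all }r\ge2.
$$

**Remark 1.** In the full-batch setting with $\beta=1$, the slowdown needs both tiers and local steps. The dependence on $R$ is as follows.

| Case | Excess loss | Source |
|---|---|---|
| One local step ($Q=1$) | $O(R^{-1})$ | gradient descent |
| Vertical only ($K=1$, so $\sigma=0$) | $O(R^{-1})$ | Theorem 2 |
| Horizontal only ($N=1$, so $\delta=0$) | $O(R^{-2/3})$ | [6, 7], or Theorem 2 |
| Both tiers, $Q\ge2$ | $\Theta(R^{-1/2})$ | Theorem 3 |

**Remark 2.** For $\sigma,\delta>0$, define $K^*=\sigma/(D\sqrt{\delta L})$. For all sufficiently large $R$, equation (5) becomes

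$$
\mathcal E=\Theta\left(\frac{\sigma D}{\sqrt{R\,\min\{K,\beta K^*\}}}\right).
$$

For TDCD itself, clients beyond $K^*$ improve the worst case by at most a constant factor. Mini-batch SGD, which is the case $Q=1$, has leading term $\sigma D/\sqrt{KR}$ for every $K$ [18]. A hub learning rate recovers this term if and only if $\beta=\Omega(K/K^*)$. With a single silo, $\beta=1$ suffices.

**Remark 3.** Gradient norms hide this effect. For $\beta=1$ and a constant learning rate, summing (11) below gives

$$
\frac1R\sum_{r<R}\mathbb E\|\nabla\mathcal L(\theta^r)\|^2\le\frac{4(\mathcal L(\theta^0)-\mathcal L^*)}{\tau R}+\frac{4L\tau\sigma^2}K+4L^2\tau^2\sigma^2 .
$$

Taking $\tau\propto\sqrt{K/R}$ gives a leading term of order $1/\sqrt{KR}$. So TDCD has linear speedup in the measure used in [1], although it has none in the loss.

## 5 The Hard Instance

Let $\lambda=L/3$. For $a>0$, let $H_a$ be the Huber function with $H_a(0)=0$ and

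$$
H_a'(t)=\max\{-a,\min\{\lambda t,a\}\}.
$$

It is even and convex, its derivative is $\lambda$-Lipschitz, and

$$
H_a(t)\ge at-\frac{a^2}{2\lambda}\quad\text{for all }t. \tag{7}
$$

Silos 1 and 2 own scalars $x_1$ and $x_2$, with linear embeddings $(x_1,0)$ and $(0,x_2)$. Any other silo has the zero embedding. Fix an integer $m\ge2$, a number $\nu>0$, and an even convex function $\varphi$ with $\varphi(0)=0$ and a $\lambda$-Lipschitz derivative. The label of a sample selects one of two losses:

$$
\begin{aligned}
f_{\rm plain}(x_1,x_2)&=\varphi(x_1)+\varphi(x_2)-\tfrac{\nu}{m-1}(x_1+x_2),\\
f_{\rm linked}(x_1,x_2)&=\varphi(x_1)+\varphi(x_2)+\nu(x_1+x_2)+H_{\nu/2}(x_1-x_2).
\end{aligned}
$$

A fraction $1/m$ of the samples is linked. The linear terms then cancel, so

$$
\mathcal L(x_1,x_2)=\varphi(x_1)+\varphi(x_2)+\tfrac1mH_{\nu/2}(x_1-x_2),\qquad\mathcal L^*=\mathcal L(0,0)=0.
$$

All silos divide the samples among their clients in the same way.

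- In the sampled setting, each client holds one linked sample and $m-1$ plain samples. The mini-batch contains one independent, uniformly chosen sample from each client. Equivalently, it is a uniform set of $K$ samples, conditioned on leaving no client empty.
- In the full-batch setting, each client holds one sample, and $K/m$ clients in each silo hold a linked one.

The model starts on the diagonal $x_1=x_2$ and stays there by symmetry. The term $H_{\nu/2}(x_1-x_2)$ is therefore zero at every synchronized model.

A client, however, sees the other silo's parameter as frozen. When a linked sample moves its own parameter down, this term resists the move. Nothing similar resists the upward move caused by a plain sample. The two moves no longer cancel, and the model drifts up the diagonal. The drift persists however flat $\varphi$ is. Small learning rates then make little progress, while larger ones move away from the minimizer.

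## 6 Conclusion

We have determined the worst-case convex rate of TDCD up to constants. Local steps on stale embeddings add a term of order $R^{-1/2}$ that neither more clients nor a better schedule can remove. A hub learning rate proportional to the number of clients restores linear speedup.

These are worst-case results for this algorithm, and they do not conflict with the gains measured on particular datasets in [1]. Our sampled lower bound uses the reuse of one mini-batch within a round. We leave open the tight rate for unbiased clients that draw a fresh mini-batch at every local step.

## Appendix A: Proofs of the Theorems and Supporting Lemmas

### A.1 Supporting Lemmas

In Lemmas 1–3, we consider one round of an admissible schedule and omit $r$ where possible. We write $\mathbb E_r$ for expectation conditioned on $\theta=\theta^r$. Define

$$
P_j=\frac1{KQ}\sum_{k=1}^K\sum_{q=0}^{Q-1}\nabla_jF_{k,j}(\theta+U_jw_{k,j}^q),\qquad G_j=\frac1K\sum_{k=1}^K\nabla_jF_{k,j}(\theta).
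$$

Then $\theta^{r+1}=\theta-\gamma_rP$. In both settings, $\mathbb E_rG=\nabla\mathcal L(\theta)$ and $\mathbb E_r\|G-\nabla\mathcal L(\theta)\|^2\le s^2\le\sigma^2$. Put

$$
\omega=\tau_r\sqrt{\|\nabla\mathcal L(\theta)\|^2+\sigma^2}.
$$

**Lemma 1.** *We have*

$$
\sum_j\frac1{KQ}\sum_{k=1}^K\sum_{q=0}^{Q-1}\mathbb E_r\|w_{k,j}^q\|^2\le\omega^2,\qquad\mathbb E_r\|P-G\|^2\le L^2\omega^2. \tag{8}
$$

*Proof.* A gradient step of size at most $1/L$ on a convex $L$-smooth function is nonexpansive. The increments in (2) therefore do not grow in norm, and $\|w_{k,j}^q\|\le\tau_r\|\nabla_jF_{k,j}(\theta)\|$. Since $\mathbb E_rG=\nabla\mathcal L(\theta)$, Assumption 3 gives

$$
\sum_j\frac1K\sum_k\mathbb E_r\|\nabla_jF_{k,j}(\theta)\|^2\le\|\nabla\mathcal L(\theta)\|^2+\sigma^2.
$$

This proves the first bound. The second follows from Jensen's inequality and the Lipschitz property of the gradients. ∎

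Lemma 1 bounds the bias of $P$ by $L\omega$. The next lemma shows that, for progress toward a minimizer, only $\sqrt{\delta L}\,\omega$ matters to first order.

**Lemma 2.** *With $v=\theta-\theta^*$,*

$$
\langle\mathbb E_rP,v\rangle\ge\mathcal L(\theta)-\mathcal L^*-\sqrt{\delta L}\,\omega\|v\|-\frac L2\omega^2.
$$

*Proof.* We compare $\theta$ with $\theta-tv$ for a number $t\in(0,1]$ chosen below. Fix a client and let $\Psi(w)=F_{k,j}(\theta+U_jw)$. For every $w$, convexity and smoothness give

$$
\Psi(-tv_j)\ge\Psi(w)-\langle\nabla\Psi(w),tv_j+w\rangle,\qquad\Psi(0)\le\Psi(w)-\langle\nabla\Psi(w),w\rangle+\frac L2\|w\|^2.
$$

Subtracting,

$$
t\langle\nabla\Psi(w),v_j\rangle\ge\Psi(0)-\Psi(-tv_j)-\frac L2\|w\|^2. \tag{9}
$$

The client average of $\nabla_jF_{k,j}$ is unbiased at every point. Integrating along block $j$ shows that the expected client average of $\Psi(0)-\Psi(-tv_j)$ is $\mathcal L(\theta)-\mathcal L(\theta-tU_jv_j)$.

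Apply (9) at $w=w_{k,j}^q$, average over $k$ and $q$, take expectations, and sum over $j$. Using (8), then (3), and then convexity, we obtain

$$
\begin{aligned}
t\langle\mathbb E_rP,v\rangle&\ge\sum_j\big[\mathcal L(\theta)-\mathcal L(\theta-tU_jv_j)\big]-\frac L2\omega^2\\
&\ge\mathcal L(\theta)-\mathcal L(\theta-tv)-\frac{\delta t^2}2\|v\|^2-\frac L2\omega^2\\
&\ge t\big(\mathcal L(\theta)-\mathcal L^*\big)-\frac{\delta t^2}2\|v\|^2-\frac L2\omega^2.
\end{aligned}
$$

After division by $t$, the error is $\delta t\|v\|^2/2+L\omega^2/(2t)$.

If $\sqrt L\,\omega\ge\sqrt\delta\,\|v\|$, take $t=1$ and use $\delta\|v\|^2\le\sqrt{\delta L}\,\omega\|v\|$. Otherwise, take $t=\sqrt L\,\omega/(\sqrt\delta\,\|v\|)$, or let $t\to0$ if $\omega=0$. The error is then $\sqrt{\delta L}\,\omega\|v\|$. ∎

Define

$$
a_r=\mathbb E\|\theta^r-\theta^*\|^2,\quad\Delta_r=\mathbb E\mathcal L(\theta^r)-\mathcal L^*,\quad u_r=\mathbb E\|\nabla\mathcal L(\theta^r)\|^2,\quad\kappa_r=\sqrt{\delta L}\,\tau_r.
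$$

**Lemma 3.** *We have*

$$
a_{r+1}\le a_r-\gamma_r\Delta_r+2\gamma_r\kappa_r\sqrt{(u_r+\sigma^2)a_r}+2\gamma_r^2s^2+2L\gamma_r\tau_r^2\sigma^2, \tag{10}
$$

$$
\Delta_{r+1}\le\Delta_r-\frac{\gamma_r}4u_r+L\gamma_r^2s^2+L^2\gamma_r\tau_r^2\sigma^2. \tag{11}
$$

*Proof.* Recall that $L\tau_r\le L\gamma_r\le1/8$. By (8),

$$
\mathbb E\|P\|^2\le2(u_r+s^2)+2L^2\tau_r^2(u_r+\sigma^2)\le3u_r+2s^2+2L^2\tau_r^2\sigma^2. \tag{12}
$$

Expand $\|\theta^r-\gamma_rP-\theta^*\|^2$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
a_{r+1}\le a_r-2\gamma_r\Delta_r+2\gamma_r\kappa_r\sqrt{(u_r+\sigma^2)a_r}+L\gamma_r\tau_r^2(u_r+\sigma^2)+\gamma_r^2\mathbb E\|P\|^2.
$$

Insert (12). The terms linear in $u_r$ total at most $4\gamma_r^2u_r$, which is at most $\gamma_r\Delta_r$ because $u_r\le2L\Delta_r$. The terms linear in $\sigma^2$ total $L\gamma_r\tau_r^2(1+2L\gamma_r)\sigma^2$. This proves (10).

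Next, (8) gives $\langle\nabla\mathcal L(\theta),\mathbb E_rP\rangle\ge\frac12\|\nabla\mathcal L(\theta)\|^2-\frac12L^2\omega^2$. By smoothness,

$$
\Delta_{r+1}\le\Delta_r-\frac{\gamma_r}2u_r+\frac{\gamma_r}2L^2\tau_r^2(u_r+\sigma^2)+\frac{L\gamma_r^2}2\mathbb E\|P\|^2.
$$

Insert (12) again. Since $\frac12-\frac1{128}-\frac3{16}\ge\frac14$ and $\frac12+L\gamma_r\le1$, we obtain (11). ∎

The remaining lemmas concern the construction in Section 5. Put $b=\nu/m$.

**Lemma 4.** *The construction satisfies Assumption 1. It satisfies Assumption 3 if $8\nu^2/m\le\sigma^2$, and it has coupling at most $\lambda/m$.*

*Proof.* Both losses are convex, and their gradients are Lipschitz with constant at most $\lambda+2\lambda=L$.

Let $\rho=1-1/m\in[1/2,1]$. In either coordinate, the partial derivatives of the two losses differ by at most $\nu/\rho+\nu/2$. The variance of a partial derivative over a uniform sample is thus at most

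$$
\frac\rho m\Big(\frac\nu\rho+\frac\nu2\Big)^2=\frac{\nu^2}m\Big(\frac1\rho+1+\frac\rho4\Big)\le\frac{4\nu^2}m.
$$

Summing over the two coordinates gives the bound in Assumption 3 for both settings. The other requirements of that assumption hold by construction.

Only $H_{\nu/2}(x_1-x_2)/m$ contributes to the left side of (3). Its mixed difference is at most $\lambda|v_1v_2|/m\le\lambda\|v\|^2/(2m)$ in absolute value. ∎

**Lemma 5.** *Suppose $|\varphi'|\le\nu/4$. Consider a round that starts at $(z,z)$, with any $\eta\ge0$ and $Q\ge2$, and let $\tau=\eta Q$. Suppose $\varphi'(z+w^q)\le\varepsilon$ at all possible local iterates. Then the round ends at a point $(z^+,z^+)$, and*

$$
\mathbb E_r[z^+]-z\ge\beta\Big(-\tau\varepsilon+\frac{\tau b}{24}\min\{4,\lambda\tau\}\Big).
$$

*Proof.* Both losses are symmetric in $x_1$ and $x_2$, and client $k$ uses the same sample in both silos. The two silos therefore make the same update.

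A client with a plain sample has

$$
w^Q\ge\tau\Big(\frac\nu{m-1}-\varepsilon\Big).
$$

A client with a linked sample follows

$$
w^{q+1}=w^q-\eta\big[\varphi'(z+w^q)+\nu+H_{\nu/2}'(w^q)\big].
$$

The bracket is at least $-\nu/4+\nu-\nu/2=\nu/4$, so $w^q\le-\eta q\nu/4$. Hence $-H_{\nu/2}'(w^q)\ge0$ for all $q$, and

$$
-H_{\nu/2}'(w^q)\ge\frac\nu8\min\{4,\lambda\tau\}\quad\text{when }q\ge Q/2.
$$

There are $\lfloor Q/2\rfloor\ge Q/3$ such indices in $\{0,\dots,Q-1\}$. Summing the steps gives

$$
w^Q\ge-\tau(\nu+\varepsilon)+\frac{\tau\nu}{24}\min\{4,\lambda\tau\}.
$$

Average the two bounds on $w^Q$ with weights $1-1/m$ and $1/m$. The terms $\tau\nu/m$ cancel, and multiplying by $\beta$ gives the claim. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Use the construction with $\varphi=H_\varepsilon$ and initial model $(d,d)$, where

$$
m=\lfloor2L/\delta\rfloor,\qquad\nu=\frac{\sigma\sqrt m}3,\qquad d=\frac D{\sqrt2}.
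$$

We have $m\ge2$ and $L/\delta\le m\le2L/\delta$. Lemma 4 shows that this is an instance, and

$$
\frac\sigma3\sqrt{\frac\delta{2L}}\le b\le\frac\sigma3\sqrt{\frac\delta L}. \tag{13}
$$

Both choices of $\varepsilon$ below satisfy $\varepsilon\le b/6\le\nu/4$. Since $|\varphi'|\le\varepsilon$ everywhere, Lemma 5 applies in every round. Write $\theta^r=(z_r,z_r)$.

*Proof of Theorem 1.* Choose

$$
\varepsilon=\min\left\{\frac{\lambda d}2,\ \frac b6,\ \sqrt{\frac{\lambda bd}{12\beta R}}\right\}.
$$

If $\lambda\tau\ge4$, the bound in Lemma 5 is nonnegative. Otherwise, it equals

$$
\beta\Big(-\tau\varepsilon+\frac{\lambda b\tau^2}{24}\Big)\ge-\frac{6\beta\varepsilon^2}{\lambda b}\ge-\frac d{2R}.
$$

This holds conditionally on every history, whichever $\eta$ and $Q\ge2$ are then chosen. There are finitely many histories, so all expectations exist. It follows that $\mathbb Ez_r\ge d/2$ for all $r\le R$.

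Every output thus has the form $(\hat z,\hat z)$ with $\mathbb E\hat z\ge d/2$. By (7),

$$
\mathbb E\mathcal L(\hat\theta)=2\,\mathbb EH_\varepsilon(\hat z)\ge\varepsilon d-\frac{\varepsilon^2}\lambda\ge\frac{\varepsilon d}2.
$$

By (13), the three possible values of $\varepsilon d/2$ are at least

$$
\frac{LD^2}{24},\qquad\frac{\sigma D}{72}\sqrt{\frac\delta L},\qquad\frac{(\delta L\sigma^2D^6)^{1/4}}{42\sqrt{\beta R}},
$$

respectively. The argument covers both settings. ∎

*Proof of Corollary 1.* Choose $\varepsilon=\lambda b\tau/48$. By (13), $\varepsilon^2=\Theta(\delta L\tau^2\sigma^2)$. Lemma 5 gives $\mathbb E_r[z_{r+1}]-z_r\ge\tau\varepsilon$. By (7),

$$
\mathbb E\mathcal L(\theta^r)\ge2\varepsilon(d+r\tau\varepsilon)-\frac{\varepsilon^2}\lambda,
$$

which proves the first claim.

The increments of $z_r$ are uniformly bounded, so the strong law for martingale differences gives $z_r\to\infty$ almost surely. On the diagonal, $\|\nabla\mathcal L(\theta^r)\|^2=2H_\varepsilon'(z_r)^2$. By bounded convergence, its expectation tends to $2\varepsilon^2$. ∎

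### A.3 Proof of Theorem 2

Let $\kappa=\sqrt{\delta L}\,\gamma/\beta\le1/8$, so that $\kappa_r=\kappa(r+1)/R$. Define

$$
S_r=\sum_{i<r}\gamma_i,\qquad W_r=32\kappa^2S_r,\qquad V_r=a_r+W_r\Delta_r.
$$

Then $V_0\le D^2$, $W_{r+1}-W_r\le\gamma_r/2$, and $\gamma_r/S_{r+1}=2/(r+2)$.

If $\kappa>0$, then

$$
\frac{4\gamma_r\kappa_r^2}{W_{r+1}}=\frac{(r+1)^2}{4R^2(r+2)}\le\frac1{4R}.
$$

The arithmetic–geometric mean inequality therefore gives

$$
2\gamma_r\kappa_r\sqrt{(u_r+\sigma^2)a_r}\le\frac{\gamma_rW_{r+1}}4(u_r+\sigma^2)+\frac{a_r}{4R}. \tag{14}
$$

If $\kappa=0$, inequality (14) is immediate.

Since $s\le\sigma$, the last two terms of (11) total at most $\gamma_r\sigma^2/4$. Thus

$$
\Delta_{r+1}\le\Delta_r-\frac{\gamma_r}4(u_r+\sigma^2)+\frac{\gamma_r\sigma^2}2. \tag{15}
$$

Add $W_{r+1}$ times (15) to (10), and apply (14). The terms in $u_r+\sigma^2$ cancel. Using $W_{r+1}\le32\kappa^2R\gamma$, we obtain

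$$
V_{r+1}\le\Big(1+\frac1{4R}\Big)V_r-\frac{\gamma_r}2\Delta_r+\Xi,
$$

where

$$
\Xi=2\gamma^2s^2+\frac{2L\gamma^3\sigma^2}{\beta^2}+16\kappa^2R\gamma^2\sigma^2.
$$

Unroll this recursion. Since $V_R\ge0$ and each $\Delta_r\ge0$,

$$
\sum_{r<R}\gamma_r\Delta_r\le2e^{1/4}(D^2+R\Xi).
$$

Divide by $S_R\ge\gamma R/2$ and apply Jensen's inequality. As $4e^{1/4}<6$, this gives (4). ∎

### A.4 Proof of Theorem 3

Let $T_1,T_2,T_3,T_4$ be the four summands in (5), in order.

**Upper bound.** In Theorem 2, take

$$
\gamma=\min\left\{\frac1{8L},\ \frac D{s\sqrt R},\ \Big(\frac{\beta^2D^2}{L\sigma^2R}\Big)^{1/3},\ \Big(\frac{\beta^2D^2}{\delta L\sigma^2R^2}\Big)^{1/4}\right\},
$$

omitting entries with a zero denominator. Each term of (4) is then $O(D^2/(\gamma R))$, and in the sampled setting

$$
\frac{D^2}{\gamma R}=\max\{8T_1,T_2,T_3,T_4\}.
$$

The output $\theta^0$ has excess loss at most $LD^2/2$. Together these prove the upper bound in (5).

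**Lower bound.** Theorem 1 will supply $T_4$. For the other terms, we use losses that depend on a single scalar $x$ in silo 1, and so have zero coupling. The first two arguments are classical [19]. We include them to check that they fit our assumptions. If $\sigma=0$, only the first is needed.

*The term $T_1$.* Give every sample the loss $H_\varepsilon(x)$ with $\varepsilon=\lambda D/(2R)$, and start at $x=D$. A round moves $x$ by at most $\gamma_r\varepsilon\le D/(48R)$. Every output is therefore at least $D/2$. By (7), its loss is at least $\varepsilon D/4=T_1/24$. This instance belongs to both settings.

*The term $T_2$.* Let $\rho_0=\min\{LD/\sigma,1/(4\sqrt{KR})\}$. Choose a rational $\rho\in[\rho_0/2,\rho_0]$, and put $\mu=\sigma\rho/D\le L$. A sample with label $\xi\in\{-1,1\}$ has loss $\mu x^2/2-\sigma\xi x$.

Consider two datasets, in which the labels at every client have mean $\rho$ and $-\rho$, respectively. Start at $0$, and draw one sample per client in each round. The variance is at most $\sigma^2$, and the minimizers are $D$ and $-D$.

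The output is the same function of the $KR$ observed labels in both cases. The Kullback–Leibler divergence between the two laws of these labels is

$$
KR\,\rho\ln\frac{1+\rho}{1-\rho}\le3KR\rho^2\le\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is below $1/2$. Hence, for one of the datasets, the output fails to have the sign of the minimizer with probability at least $1/4$. Its expected excess loss is at least $\mu D^2/8=\Omega(\min\{LD^2,T_2\})$.

*The term $T_3$.* The bounds in [9–12] concern constant learning rates, so we give a proof for schedules. Let

$$
m=\left\lceil\max\left\{2,\ \Big(\frac{LD}\sigma\Big)^2,\ \Big(\frac{3\beta RLD}\sigma\Big)^{2/3}\right\}\right\rceil,\qquad\nu=\frac{\sigma\sqrt m}3,\qquad b=\frac\nu m.
$$

Each client holds one rare sample with loss $\nu x+H_\nu(x)$ and $m-1$ common samples with loss $-\nu x/(m-1)$. It draws one sample per round. Then $\mathcal L=H_\nu/m$. With $\rho=1-1/m$, the variance is at most

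$$
\frac\rho m\Big(\frac\nu\rho+\nu\Big)^2\le\frac{9\nu^2}{2m}\le\sigma^2.
$$

Write $z_r$ for the model in round $r$, and start at $z_0=D$.

Consider a round starting at $z\ge-\nu/\lambda$, and put $\chi=1-(1-\eta\lambda)^Q$. For $x\ge-\nu/\lambda$, we have $\nu+H_\nu'(x)\le\lambda(x+\nu/\lambda)$. Induction over the local steps shows that a rare sample gives

$$
w^Q\ge-\chi(z+\nu/\lambda).
$$

A common sample gives $w^Q=\tau\nu/(m-1)\ge0$. Since $\beta\chi\le\beta\lambda\tau\le1$, the hub update preserves $z\ge-\nu/\lambda$.

The Bonferroni inequality, together with $Q\ge2$ and $\lambda\tau\le1$, gives

$$
\lambda\tau-\chi\ge\binom Q2(\eta\lambda)^2-\binom Q3(\eta\lambda)^3\ge\frac{(\lambda\tau)^2}6.
$$

Averaging over the two kinds of sample, we find

$$
\mathbb Ez_{r+1}\ge\Big(1-\frac{\beta\chi}m\Big)\mathbb Ez_r+\frac{\beta\lambda b\tau_r^2}6.
$$

The right side is nondecreasing in $\mathbb Ez_r$. If $\mathbb Ez_r\ge A$ with $0\le A\le D$, then

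$$
\begin{aligned}
\mathbb Ez_{r+1}&\ge A+\beta\lambda\Big(-\frac{\tau_rD}m+\frac{b\tau_r^2}6\Big)\ge A-\frac{3\beta\lambda D^2}{2bm^2}\\
&=A-\frac{3\beta LD^2}{2\sigma m^{3/2}}\ge A-\frac D{2R}.
\end{aligned}
$$

By induction, every output has mean at least $D/2$. Since $\nu\ge\lambda D$, Jensen's inequality shows that its expected loss is at least

$$
\frac{H_\nu(D/2)}m=\frac{LD^2}{24m}=\Omega\big(\min\{LD^2,\sigma^2/L,T_3\}\big).
$$

*Combining the bounds.* We have

$$
T_3=\Big(\frac{\sigma^2}L\Big)^{1/3}\Big(\frac{T_1}\beta\Big)^{2/3},\qquad T_4=\Big(\sigma D\sqrt{\frac\delta L}\Big)^{1/2}\Big(\frac{T_1}\beta\Big)^{1/2}.
$$

Thus $T_3>\sigma^2/L$ implies $T_3<T_1$, and $T_4>\sigma D\sqrt{\delta/L}$ implies $T_4<T_1$. The three instances above and Theorem 1 therefore give $\mathcal E=\Omega(\min\{LD^2,T_i\})$ for each $i$. This proves (5).

**Full-batch setting.** Here $s=0$, so $T_2$ disappears from the upper bound. When $\delta=L$, we have $T_3=T_4^{4/3}/(LD^2)^{1/3}$, which is at most $T_4$ whenever $T_4\le LD^2$. This gives the upper bound in (6). The lower bound follows from the instance for $T_1$ and from Theorem 1, where now $\lfloor2L/\delta\rfloor=2$. ∎

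### A.5 Proof of Theorem 4

Use the full-batch construction with $m=K=2$ and $\lambda=\nu=1$, starting at $(1,1)$. Let $\varphi$ be even, with $\varphi(0)=0$ and

$$
\varphi'(t)=\frac{e^{-1/t}}{192}\quad\text{for }t>0.
$$

Then $|\varphi'|\le1/192$ and $0\le\varphi''\le1/192$. By Lemma 4, this is an instance with $L=3$ and $\sigma=2$.

Every local gradient has absolute value at most $2$, so $|w^q|\le2\tau$. For $z>0$, it follows that

$$
\varphi'(z+w^q)\le\varphi'(z)+\frac{\min\{1,2\tau\}}{192}\le\varphi'(z)+\frac{\min\{4,\tau\}}{96}.
$$

Lemma 5, with $b=1/2$ and $\beta=1$, gives

$$
z^+-z\ge-\tau\varphi'(z)+\frac\tau{96}\min\{4,\tau\}.
$$

The right side is nonnegative when $\tau\ge4$. Otherwise, it is at least $-24\varphi'(z)^2$. In both cases,

$$
z^+\ge z-e^{-2/z}.
$$

The function $z-e^{-2/z}$ is increasing on $(0,\infty)$, since its derivative is at least $1-2e^{-2}$.

For an integer $n\ge1$, put $R_n=e^{2n}/(n(n+1))$. Induction on $r$ gives

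$$
z_r\ge\frac1n-re^{-2n}\ge\frac1{n+1}\quad\text{for all }r\le R_n.
$$

For such $r$, integrating $\varphi'$ over $[1/(n+2),1/(n+1)]$ yields

$$
\mathcal L(\theta^r)\ge2\varphi\Big(\frac1{n+1}\Big)\ge\frac{e^{-(n+2)}}{96(n+1)(n+2)}.
$$

Given $r\ge2$, choose the least $n$ with $R_n\ge r$. Since $R_1=e^2/2$ and $2\le R_{n+1}/R_n\le e^2$, we have $n=O(\log r)$ and $R_n\le e^2r$. Hence $e^n=\sqrt{n(n+1)R_n}=O(\sqrt r\log r)$, and the theorem follows. ∎

## References

[1] A. Das, T. Castiglia, S. Wang, and S. Patterson. Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning. *ACM TIST*, 2022. arXiv:2108.08930.

[2] A. Das and S. Patterson. Multi-tier federated learning for vertically partitioned data. *ICASSP*, 2021. arXiv:2102.03620.

[3] Y. Liu, Y. Kang, X. Zhang, L. Li, Y. Cheng, T. Chen, M. Hong, and Q. Yang. A communication-efficient collaborative learning framework for distributed features. arXiv:1912.11187, 2019.

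[4] T. Castiglia, A. Das, S. Wang, and S. Patterson. Compressed-VFL: Communication-efficient learning with vertically partitioned data. *ICML*, 2022. arXiv:2206.08330.

[5] S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

[6] A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[8] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[9] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

[10] M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

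[11] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

[12] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[13] Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

[14] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

[15] N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.

[16] A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, and S. U. Stich. Decoupled SGDA for games with intermittent strategy communication. *ICML*, 2025.

[17] S. Zhu, J. Zeng, Z. Kou, Y. Tong, and Y. Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.

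[18] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

[19] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
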